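# An Optimal Adaptive Sampling Algorithm for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression is the standard model for binary responses, and in many applications the responses cost far more than the predictors. We study how many of $n$ labels must be read to approximate the probabilities estimated from the full data with $d$ predictors. Chowdhury and Ramuhalli stated that $O(d/(\delta\varepsilon^2))$ leverage score samples give an error of $\varepsilon$ times the residual norm with probability $1-\delta$. We show that no algorithm has this guarantee, and we prove a sharp replacement. Our algorithm reads $O(d\log(1/\delta)/\varepsilon^2)$ adaptively chosen labels. On every data set with a maximum likelihood fit, its error is controlled by the Pearson goodness-of-fit statistic and the fitted logits, with no condition number. If the Pearson statistic is at most $\phi n$ and the mean absolute logit is at most $M$, then $\Theta((\phi+M)d/\varepsilon^2)$ labels are necessary and sufficient for a small root mean square error $\varepsilon$. Even for constant $\phi$ and $M$, no non-adaptive sampling scheme attains this rate.

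## 1 Introduction

Logistic regression is among the most common ways of relating a binary outcome to a set of predictors. Given a data matrix $X\in\mathbb R^{n\times d}$ with rows $X_{i*}$ and a label vector $y\in\{0,1\}^n$, it assigns the probability $p_i(\beta)=\sigma(X_{i*}\beta)$ to the event $y_i=1$, where $\sigma(z)=1/(1+e^{-z})$. The maximum likelihood estimator (MLE) $\beta^*$ maximizes
$$\ell(\beta)=y^{\mathsf T}X\beta-G(\beta),\qquad G(\beta)=\sum_{i=1}^n\log\big(1+e^{X_{i*}\beta}\big).$$
The vector of *estimated probabilities* $p^*=p(\beta^*)$ therefore satisfies $X^{\mathsf T}(y-p^*)=0$. We assume throughout that $X$ has rank $d$ and no zero row, and that $\beta^*$ exists. The labels are otherwise arbitrary and need not follow the model.

We consider the setting in which $n\gg d$, the matrix $X$ is known, and each label has to be paid for. *How many labels are needed to approximate all of $p^*$, and which properties of the full data fit determine this number?*

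### 1.1 Our Contribution

Chowdhury and Ramuhalli [1] raised this problem. They sample $s\ge 8d/(\delta\varepsilon^2)$ rows by their leverage scores and maximize the reweighted likelihood. Their Theorem 1 and Section 4 assert that, with probability $1-\delta$,
$$\|p(\hat\beta)-p^*\|_2\le\varepsilon\|y-p^*\|_2. \tag{1}$$
The proof of their Lemma 5 evaluates $\min_{z\neq0}\|U^{\mathsf T}z\|_2/\|z\|_2$ as $1$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns. For $n>d$ this minimum is $0$. The gap cannot be closed: Theorem 9 below shows that no number of labels depending only on $d,\varepsilon,\delta$ gives (1) on all inputs, even for $d=1$. A correct theorem must change either the sample size or the right-hand side.

We keep the dependence $d/\varepsilon^2$ and measure goodness of fit by the *Pearson statistic*
$$\chi^2=\sum_{i=1}^n\chi_i^2,\qquad \chi_i^2=\frac{(y_i-p_i^*)^2}{p_i^*(1-p_i^*)}.$$
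A label drawn with probability $p_i^*$ would contribute $1$ on average, so $\chi^2\approx n$ is the usual sign of an adequate fit. On every input, our algorithm reads $O(d\log(1/\delta)/\varepsilon^2)$ labels and achieves, with probability $1-\delta$,
$$\|p(\hat\beta)-p^*\|_2^2\le\varepsilon^2\Big(\chi^2+n+\sum_{i=1}^n\big(|X_{i*}\beta^*|-2\log\tfrac1\varepsilon\big)_+^2\Big). \tag{2}$$
It needs no knowledge of $\chi^2$ or $\beta^*$. Only rows whose estimated probability lies within $\varepsilon^2$ of $0$ or $1$ enter the last sum. If a number $M\ge1$ with $\|X\beta^*\|_1\le Mn$ is supplied, the bound becomes
$$\|p(\hat\beta)-p^*\|_2^2\le\varepsilon^2(\chi^2+Mn). \tag{3}$$
Our contributions are the following.

- **Accuracy.** We prove (2) and (3) through a stronger bound on the log-likelihood gap (Theorem 1 and Corollary 3). When $\chi^2/n$ and $M$ are bounded, we obtain (1) itself from $O(d\log(1/\delta)/\varepsilon^2)$ labels. This is exponentially better in $\delta$ than the count stated in [1].
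- **Optimality.** On inputs with $\chi^2\le\phi n$ and $\|X\beta^*\|_1\le Mn$, the label complexity of error $\varepsilon\sqrt n$ is $\Theta((\phi+M)d/\varepsilon^2)$ for all small $\varepsilon$ (Theorem 9(a)). The upper and lower bounds differ by an absolute constant.
- **Necessity of adaptivity.** Already for $\phi=M=9$, any scheme that chooses its rows from $X$ alone needs $\Omega(d/(\varepsilon^3\log(1/\varepsilon)))$ labels when $d\ge1/\varepsilon$ (Theorem 9(b)). This covers leverage scores, Lewis weights and their mixtures, followed by any estimator.

### 1.2 Prior Work

Apart from [1], the closest guarantees for arbitrary labels come from coresets [2, 3, 4]. They depend on the complexity measure $\mu$, the supremum over $\beta$ of the ratio of $\|X\beta\|_1$ to the part of that norm carried by misclassified rows. The best bound we know is due to Munteanu and Omlor [4], who preserve $\ell$ within a factor $1\pm\eta$ using $\tilde O(\mu d/\eta^2)$ rows. When $|\ell(\beta^*)|=\Theta(n)$, Pinsker's inequality turns this into $\tilde O(\mu d/\varepsilon^4)$ labels for error $\varepsilon\sqrt n$. Theorem 1 gives $O((\mu+\chi^2/n)d/\varepsilon^2)$, and it also gives $O(\mu d/\varepsilon^4)$ whatever the value of $\chi^2$ (Remark 2). Our output is an estimate of the MLE and does not provide a coreset.

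Statistical work on subsampling gives asymptotic guarantees [5], or finite sample guarantees for a correctly specified model with curvature conditions [6, 7]. Zhou, Price and Nguyen [8] give an adaptive algorithm that is polynomially competitive on each instance, again for a correctly specified model. Active learning of single-index models [9, 10] allows arbitrary labels, but it competes with the best fit in an $\ell_p$ norm, which can be far from the MLE.

For independent samples with arbitrary labels, Hazan, Koren and Levy [11] ruled out a rate $1/s$ with polynomial dependence on the parameter norm. Fast rates are known under assumptions on the design [12], and for predictors outside the logistic model [13, 14]. Such predictors have small loss but need not be close to $p^*$.

Several of our tools are borrowed. The algorithm is a form of dual averaging [15] with log-concave exponential weights, as in the entropic barrier of Bubeck and Eldan [16]. Choosing queries by disagreement under exponential weights appears in [8]. Adding a correction to the loss to cancel a variance term is a known device in online learning [17]. Our lower bounds use Assouad's method [18] on instances with two scales of rows, in the spirit of [11]. The main new step is Lemma 5, which shows that under our sampling scores the variance is bounded by a convex, truncated form of the Pearson statistic.

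### 1.3 Notations

We write $x_+=\max(x,0)$, use natural logarithms, and let $\operatorname{dist}$ denote Euclidean distance. The *margin* of row $i$ is $m_i(\beta)=(2y_i-1)X_{i*}\beta$. Thus $-\ell(\beta)=\sum_i\log(1+e^{-m_i(\beta)})$ and $\chi_i^2=e^{-m_i(\beta^*)}$. The Bregman divergence
$$D(\beta,\beta')=G(\beta)-G(\beta')-\langle\nabla G(\beta'),\beta-\beta'\rangle\ge0$$
does not involve the labels. Let $\mathcal L(\beta)=\ell(\beta^*)-\ell(\beta)$, and let $\mathrm{kl}$ be the relative entropy of two Bernoulli distributions. The score equation and Pinsker's inequality give
$$\mathcal L(\beta)=D(\beta,\beta^*)=\sum_i\mathrm{kl}\big(p_i^*\,\|\,p_i(\beta)\big)\ge2\|p(\beta)-p^*\|_2^2. \tag{4}$$
A *density* is a probability density on $\mathbb R^d$ with finite second moments and finite entropy, and $\mathbb E_Q$ denotes integration over $\beta\sim Q$.

## 2 Our Approach

### 2.1 Constructing the Sampling Scores

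Fix a sample size $s$ and parameters $\lambda,\alpha\in(0,1]$ and $M\ge1$. The main case is $\alpha=M=1$ with $\lambda$ of order $d/s$. Put
$$B=\log(1/\lambda),\qquad \Delta=\lambda Mn,\qquad \theta=\Delta s^2/d,\qquad \lambda_t=\lambda s/t\quad(1\le t\le s),$$
and define a convex body and a convex penalty by
$$K=\Big\{z\in\mathbb R^n:\sum_i(|z_i|-B)_+\le Mn\Big\},\qquad \Phi(\beta)=\frac{d}{2M^2n}\operatorname{dist}(X\beta,K)^2.$$

In round $t$ the algorithm holds a log-concave density $Q_t$ with mean $\bar\beta_t$. The *score* of row $i$ is $w_{t,i}=c_{t,i}+\lambda_ta_{t,i}$, where
$$c_{t,i}=\operatorname{Cov}_{Q_t}\big(p_i(\beta),X_{i*}\beta\big)\ge0,\qquad a_{t,i}=\tfrac12\mathbb E_{Q_t}|X_{i*}(\beta-\bar\beta_t)|>0.$$
The covariance $c_{t,i}$ is a nonlinear analogue of a leverage score. For a linear link and a density with covariance $(X^{\mathsf T}X)^{-1}$, it equals the leverage score of row $i$.

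The algorithm selects a point $\beta_t$ and a probability vector $\pi_t$ as functions of the earlier draws. We require two structural conditions in every round:
$$\|X(\beta_t-\bar\beta_t)\|_\infty\le\lambda, \tag{5}$$
$$\pi_{t,i}\ge\frac{t^2\,w_{t,i}}{28\,\Delta s^2}\qquad(i=1,\dots,n). \tag{6}$$
Section 4 shows that $\beta_t=\bar\beta_t$ and $\pi_{t,i}\propto w_{t,i}$ satisfy both on every input.

### 2.2 Main Algorithm

We add to the loss the convex penalty
$$R_t(\beta)=\alpha\sum_{i=1}^n\log\big(1+\lambda_te^{-m_i(\beta)}\big).$$
Then $\nabla(\mathcal L+R_t)(\beta_t)=\sum_ir_{t,i}X_{i*}^{\mathsf T}$, where
$$r_{t,i}=-(2y_i-1)\Big[\sigma\big(-m_i(\beta_t)\big)+\alpha\,\sigma\big(\log\lambda_t-m_i(\beta_t)\big)\Big].$$
Computing $r_{t,i}$ takes only the label $y_i$. The algorithm estimates this gradient from one label per round. It keeps the curvature of the likelihood exactly, since that requires no labels.

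> **Algorithm 1** (Adaptively sampled logistic regression)
>
> **Input:** $X$, query access to $y$, and parameters $s,\lambda,\alpha,M$.
>
> For $t=1,\dots,s$:
> 1. Let $Q_t(\beta)\propto\exp\big(-\Phi(\beta)-\frac1{\theta t}\sum_{k<t}k^2F_k(\beta)\big)$.
> 2. Choose $\beta_t$ and $\pi_t$ satisfying (5) and (6).
> 3. Draw $i\sim\pi_t$ and read $y_i$.
> 4. Set $F_t(\beta)=D(\beta,\beta_t)+\dfrac{r_{t,i}}{\pi_{t,i}}X_{i*}(\beta-\beta_t)$.
>
> **Output:** $\hat\beta=\sum_tt^2\beta_t\big/\sum_tt^2$ and $p(\hat\beta)$.

Each $F_k$ is convex and grows at most linearly, while $\Phi$ grows quadratically. Hence $Q_t$ is well defined and log-concave.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\lambda,\alpha\in(0,1]$, $M\ge1$ and $s\ge C_0d/(\alpha\lambda)$. On every input $(X,y)$, Algorithm 1 reads at most $s$ labels and satisfies*
$$2\,\mathbb E\|p(\hat\beta)-p^*\|_2^2\le\mathbb E\big[\ell(\beta^*)-\ell(\hat\beta)\big]\le6\alpha\sum_{i=1}^n\log(1+\lambda\chi_i^2)+230\lambda Mn+\frac{3\lambda}{M}\operatorname{dist}(X\beta^*,K)^2.$$

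**Remark 2.** The first term is at most $6\alpha\lambda\chi^2$, and the logarithm limits the effect of a few badly misclassified rows. The last term vanishes if $\|X\beta^*\|_1\le Mn$.

The choice $M=\mu$ always has this property, because $\|X\beta^*\|_1\le\mu|\ell(\beta^*)|\le\mu n$. With $\alpha=1$ it gives expected error $\varepsilon\sqrt n$ from $O((\mu+\chi^2/n)d/\varepsilon^2)$ labels. Moreover, $\sum_i\log(1+\lambda\chi_i^2)\le|\ell(\beta^*)|\le n$. Taking $\alpha\asymp\varepsilon^2$ and $\lambda\asymp\varepsilon^2/\mu$ therefore gives the same error from $O(\mu d/\varepsilon^4)$ labels, however large $\chi^2$ is.

**Corollary 3.** *Let $0<\varepsilon<1$ and $0<\delta\le1/2$. Each of the following can be achieved with probability at least $1-\delta$.*

*(a) Bound (2), on every input, from $O(d\log(1/\delta)/\varepsilon^2)$ labels.*

*(b) Bound (3), from the same number of labels, given $M\ge\max(1,\|X\beta^*\|_1/n)$.*

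*(c) Bound (1) and the discrepancy bound $\big|\|y-p(\hat\beta)\|_2-\|y-p^*\|_2\big|\le\varepsilon\|y-p^*\|_2$, from $O(\kappa d\log(1/\delta)/\varepsilon^2)$ labels, given such an $M$ and a number $\kappa\ge(\chi^2+Mn)/\|y-p^*\|_2^2$.*

*Proof.* Take $\alpha=1$ and $\lambda=\varepsilon^2/4200$, and put $\Lambda=\chi^2+Mn+\operatorname{dist}(X\beta^*,K)^2/M$. By Theorem 1 and Markov's inequality, one run is within distance $r=\sqrt{460\lambda\Lambda}$ of $p^*$ with probability at least $3/4$.

We use the standard median selection rule [19]. Make $O(\log(1/\delta))$ independent runs. Around each resulting probability vector take the smallest ball that contains more than half of the vectors, and return the run with the smallest ball. By Hoeffding's inequality, more than half of the runs are within $r$ of $p^*$ with probability $1-\delta$. The selected ball then has radius at most $2r$ and contains one of these runs. So the error is at most $3r\le\varepsilon\sqrt\Lambda$.

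This proves (b). For (a), take $M=1$ and note that $[-B,B]^n\subseteq K$ and $B\ge2\log(1/\varepsilon)$. For (c), apply (b) with $\varepsilon/\sqrt\kappa$, followed by the triangle inequality. ∎

If $\|X\beta^*\|_1\le Mn$, at least half of the rows have $|y_i-p_i^*|\ge\sigma(-2M)$. Thus we may take $\kappa=O(1)$ whenever $M$ and $\chi^2/n$ are $O(1)$.

## 3 Proof of Theorem 1

Let $\mathbb E_t$ denote expectation over the draw in round $t$, given the earlier draws. There are finitely many sequences of draws, so all expectations over them are finite. Define
$$h(Q)=-\mathbb E_Q[\log Q+\Phi],\qquad \psi_t=\theta t\log\mathbb E_{Q_t}e^{-tF_t/\theta},\qquad H_t=\mathcal L(\bar\beta_t)+R_t(\bar\beta_t).$$
Summing (6) over $i$ gives
$$\sum_ic_{t,i}+\lambda_t\sum_ia_{t,i}\le28\,\Delta s^2/t^2. \tag{7}$$
We begin with the usual telescoping inequality for dual averaging.

**Lemma 4.** *For every density $P$,*
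$$-\sum_{t=1}^st^2\,\mathbb E_PF_t\le\sum_{t=1}^s\Big[\theta\big(h(Q_t)-h(P)\big)+\psi_t\Big].$$

*Proof.* Let $\tau>0$ and let $f$ be continuous with at most linear growth. The Gibbs variational principle states that
$$\max_Q\{\tau h(Q)-\mathbb E_Qf\}=\tau\log\int e^{-\Phi-f/\tau},$$
with maximizer $Q\propto e^{-\Phi-f/\tau}$. Put $S_t=\sum_{k\le t}k^2F_k$ and $Z_t=\max_Q\{\theta t\,h(Q)-\mathbb E_QS_t\}$, so that $Z_0=0$. For $t\ge1$,
$$Z_t-\psi_t=\theta t\log\int e^{-\Phi-S_{t-1}/(\theta t)}=\theta t\,h(Q_t)-\mathbb E_{Q_t}S_{t-1}\le\theta h(Q_t)+Z_{t-1}.$$
Sum over $t$ and use $Z_s\ge\theta s\,h(P)-\mathbb E_PS_s$. ∎

The next lemma bounds the variance contributed by one row in terms of its share of the penalty.

**Lemma 5.** *Let $C_1=128e^4$. Under condition (5), for all $t$ and $i$,*
$$\frac{\lambda_t\,r_{t,i}^2\,a_{t,i}^2}{w_{t,i}}\le C_1\Big(\log\big(1+\lambda_te^{-m_i(\bar\beta_t)}\big)+\lambda_t+\lambda_ta_{t,i}\Big).$$

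*Proof.* Drop the subscripts from $r,a,c,w$ and call the left-hand side $J$. Write $m=m_i(\beta)$ for $\beta\sim Q_t$, let $\bar m$ be its mean, and put $u=|\bar m|$. Since $|r|\le2$ and $w\ge\lambda_ta$, we always have $J\le4a$. This settles the case $\lambda_t\ge1$.

Suppose $\lambda_t<1$. As $\log\sigma$ is $1$-Lipschitz, (5) gives $|r|\le2e\,\sigma(-\bar m)$. The function $f(x)=\int_0^x(\sigma(\bar m+v)-\sigma(\bar m))\,dv$ is convex and nonnegative, with $f(0)=0$. Since $\sigma$ is increasing and $\sigma(-z)=1-\sigma(z)$,
$$c=\mathbb E\big[(\sigma(m)-\sigma(\bar m))(m-\bar m)\big]\ge\mathbb Ef(m-\bar m).$$
Both $(m-\bar m)_+$ and $(\bar m-m)_+$ have mean $a$. Jensen's inequality and the evenness of $\sigma'$ therefore give
$$c\ge\max\{f(a),f(-a)\}\ge\int_0^a(a-x)\,\sigma'(u-x)\,dx. \tag{8}$$
We bound this integral using $\sigma'(z)\ge e^{-|z|}/4$.

If $a>2u+2$, restrict it to $x\in[u,u+1]$. This yields $c\ge a/(8e)$, so $J\le32e\lambda_ta$.

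If $a\le2u+2$, restrict it to $x\in[a/4,a/2]$. There $-1\le u-x\le u-a/4$, so $|u-x|\le u-a/4+2$. Hence $c\ge a^2e^{-u+a/4}/(32e^2)$, and
$$J\le C_1\lambda_t\,\sigma(-\bar m)^2e^{u-a/4}.$$
For $\bar m\ge0$ this is at most $C_1\lambda_t$. For $\bar m<0$ put $Y=\lambda_te^{-\bar m}$. If $a\le4\log(1+Y)$, then $J\le4a\le16\log(1+Y)$. Otherwise
$$J\le C_1Ye^{-a/4}\le C_1\frac{Y}{1+Y}\le C_1\log(1+Y).$$
This covers all cases. ∎

We need one published fact. Linear functionals of a log-concave vector are log-concave, and Borell's lemma gives $(\mathbb E|Z|^k)^{1/k}\le Ck\,\mathbb E|Z|$ for every real log-concave $Z$ and all $k\ge1$, with $C$ absolute [20, Theorem 2.4.6]. Expanding the exponential gives an absolute constant $C_2\ge1$ such that, if $\mathbb EZ=0$ and $a=\frac12\mathbb E|Z|$, then
$$\log\mathbb Ee^{\zeta Z}\le C_2\zeta^2a^2\qquad\text{whenever }|\zeta|a\le1/C_2. \tag{9}$$
We set $C_0=56C_1C_2$.

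**Lemma 6.** *If $s\ge C_0d/(\alpha\lambda)$, then $\mathbb E_t\psi_t\le\frac{t^2}2R_t(\bar\beta_t)+17\Delta s^2$.*

*Proof.* Suppose row $i$ is drawn, and let $\zeta=-t\,r_{t,i}/(\theta\pi_{t,i})$. Condition (6) reads $\pi_{t,i}\ge t^2w_{t,i}/(28d\theta)$. Therefore
$$|\zeta|a_{t,i}\le\frac{56d}{t\lambda_t}=\frac{56d}{\lambda s}\le\frac1{C_2}.$$
Discard the nonnegative term $D$ from $F_t$, and apply (5) and (9). This gives
$$\psi_t\le\frac{t^2\lambda|r_{t,i}|}{\pi_{t,i}}+\frac{C_2t^3r_{t,i}^2a_{t,i}^2}{\theta\,\pi_{t,i}^2}.$$
Averaging over $i\sim\pi_t$, then using (6) and Lemma 5, we obtain
$$\begin{aligned}\mathbb E_t\psi_t&\le2t^2\lambda n+t^2\,\frac{28C_2d}{\lambda s}\sum_i\frac{\lambda_tr_{t,i}^2a_{t,i}^2}{w_{t,i}}\\&\le2\Delta s^2+\frac{t^2}2\Big(R_t(\bar\beta_t)+\lambda_tn+\lambda_t\sum_ia_{t,i}\Big).\end{aligned}$$
The claim follows from $t^2\lambda_tn\le\Delta s^2$ and (7). ∎

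It remains to choose $P$. We take a density of nearly maximal entropy among those with small penalized loss, which avoids a logarithmic factor in the sample size. Define
$$\mathcal E(Q)=\mathbb E_Q\mathcal L+R_s(\mathbb E_Q\beta).$$

**Lemma 7.** *There is a density $P$, independent of the draws, such that $\mathcal E(P)\le R_s(\beta^*)+\Delta$ and, for every $t$,*
$$\theta\big(h(Q_t)-h(P)\big)\le\frac{t^2}2H_t+\Big(16+2\log\frac st\Big)\Delta s^2+\theta\Phi(\beta^*).$$

*Proof.* Given any density $Q$, let $\rho=\min\{1,\Delta/\mathcal E(Q)\}$, and let $Q'$ be the law of $(1-\rho)\beta^*+\rho\beta$ for $\beta\sim Q$. The functions $\mathcal L,R_s,\Phi$ are convex and nonnegative, and $\mathcal L(\beta^*)=0$. Hence
$$\mathcal E(Q')\le R_s(\beta^*)+\Delta,\qquad h(Q')\ge h(Q)+d\log\rho-\Phi(\beta^*).$$
In particular, the set of densities with $\mathcal E\le R_s(\beta^*)+\Delta$ is nonempty. On this set $h\le\log\int e^{-\Phi}<\infty$. Choose $P$ in the set with $h(P)$ within $d$ of the supremum. Then every density $Q$ satisfies
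$$h(Q)-h(P)\le d+\Phi(\beta^*)+d\,\big(\log(\mathcal E(Q)/\Delta)\big)_+. \tag{10}$$

Convexity of $G$ gives
$$\mathbb E_{Q_t}\mathcal L-\mathcal L(\bar\beta_t)=\mathbb E_{Q_t}G-G(\bar\beta_t)\le\mathbb E_{Q_t}\langle\nabla G(\beta),\beta-\bar\beta_t\rangle=\sum_ic_{t,i}.$$
Together with $R_s\le R_t$ and (7), this shows that $\mathcal E(Q_t)\le H_t+28\Delta s^2/t^2$. Now take $Q=Q_t$ in (10), and use $(\log x)_+\le\log b+x/b$ with $b=2s^2/t^2$. Multiplying by $\theta$ and recalling that $\theta d=\Delta s^2$ proves the lemma. ∎

**Proof of Theorem 1.** Take $P$ from Lemma 7. The sampled gradient is unbiased, so
$$\mathbb E_tF_t(\beta)=\mathcal L(\beta)-\mathcal L(\beta_t)+\langle\nabla R_t(\beta_t),\beta-\beta_t\rangle.$$
We integrate this against $P$ and use three observations. The function $R_t$ is convex. It satisfies $R_t\le(s/t)R_s$, because $\log(1+bx)\le b\log(1+x)$ for $b\ge1$. Finally, by (5), each of $\mathcal L$ and $R_t$ changes by at most $\lambda n\le\Delta$ between $\beta_t$ and $\bar\beta_t$. Thus
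$$\mathbb E_t\mathbb E_PF_t\le\frac st\,\mathcal E(P)-H_t+2\Delta.$$

Insert this bound and Lemmas 6 and 7 into the expectation of Lemma 4. Since $\sum_tst\le s^3$, $\sum_tt^2\le s^3$ and $\sum_t\log(s/t)\le s$, we get
$$\sum_tt^2\,\mathbb E\Big[H_t-\tfrac12H_t-\tfrac12R_t(\bar\beta_t)\Big]\le s^3\Big(R_s(\beta^*)+38\Delta+\frac{\lambda}{2M}\operatorname{dist}(X\beta^*,K)^2\Big).$$
The bracket on the left equals $\frac12\mathcal L(\bar\beta_t)$. Also $\sum_tt^2\ge s^3/3$ and $\mathcal L(\beta_t)\le\mathcal L(\bar\beta_t)+\Delta$. Convexity of $\mathcal L$ now gives
$$\mathbb E\mathcal L(\hat\beta)\le6R_s(\beta^*)+229\Delta+\frac{3\lambda}M\operatorname{dist}(X\beta^*,K)^2.$$
Since $R_s(\beta^*)=\alpha\sum_i\log(1+\lambda\chi_i^2)$, the theorem follows from this and (4). ∎

## 4 Satisfying the Structural Conditions

Condition (5) holds for $\beta_t=\bar\beta_t$. For condition (6) we need a bound on the total score. The following lemma plays the role of the fact that leverage scores sum to $d$.

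**Lemma 8.** *If $s\ge1/\lambda$, then $\sum_iw_{t,i}\le14\Delta s^2/t^2$ in every round, whatever the earlier draws.*

*Proof.* We have $Q_t\propto e^{-V}$, where $V$ is the sum of $\Phi+\tau_tG$ and an affine function, and $\tau_t=\sum_{k<t}k^2/(\theta t)$. The function $V$ is continuously differentiable and $e^{-V}$ has Gaussian decay. Integration by parts gives $\mathbb E_{Q_t}\langle\nabla V(\beta),\beta-\bar\beta_t\rangle=d$.

Let $z,z'$ be independent copies of $X\beta$ under $Q_t$. Let $\Pi$ be the Euclidean projection onto $K$, and put $v(z)=z-\Pi(z)$, the gradient of $\frac12\operatorname{dist}(z,K)^2$. The identity becomes
$$\tau_t\sum_ic_{t,i}+\frac d{2M^2n}\,\mathbb E\langle v(z)-v(z'),z-z'\rangle=d. \tag{11}$$
Projections onto convex sets satisfy $\langle v(z)-v(z'),z-z'\rangle\ge\|v(z)-v(z')\|_2^2$. So both terms in (11) are nonnegative, and Cauchy–Schwarz gives
$$\mathbb E\|v(z)-v(z')\|_1\le\sqrt2\,Mn. \tag{12}$$
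For $t\ge2$ we have $\tau_t\ge t^2/(8\theta)$, so (11) also gives
$$\sum_ic_{t,i}\le8\Delta s^2/t^2. \tag{13}$$

Let $[z]$ denote $z$ with each coordinate clipped to $[-B,B]$. We have $[\Pi(z)]=[z]$. Indeed, if the two differed in a coordinate, replacing that coordinate of $\Pi(z)$ by the corresponding coordinate of $[z]$ would give a point of $K$ closer to $z$. Consequently
$$\|\Pi(z)-[z]\|_1\le Mn. \tag{14}$$
On $[-B,B]$ we have $\sigma'\ge\lambda/4$, and so
$$2c_{t,i}=\mathbb E\big[(\sigma(z_i)-\sigma(z_i'))(z_i-z_i')\big]\ge\frac\lambda4\,\mathbb E\big([z]_i-[z']_i\big)^2.$$
For $t\ge2$, inequality (13) and Cauchy–Schwarz now give
$$\mathbb E\|[z]-[z']\|_1\le8Mns/t. \tag{15}$$
This holds for $t=1$ as well, because the left-hand side is at most $2Bn\le2sn$.

Write $z=[z]+(\Pi(z)-[z])+v(z)$ and combine (12), (14) and (15). We obtain
$$2\sum_ia_{t,i}\le\mathbb E\|z-z'\|_1\le12Mns/t,\qquad\text{so}\qquad\lambda_t\sum_ia_{t,i}\le6\Delta s^2/t^2.$$
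For $t\ge2$, add (13). For $t=1$, use $c_{1,i}\le\mathbb E(z_i-\mathbb Ez_i)_+=a_{1,i}\le\lambda_1a_{1,i}$. ∎

### 4.1 Sample Complexity

By Lemma 8, the choice $\pi_{t,i}=w_{t,i}/\sum_jw_{t,j}$ satisfies (6). Theorem 1 and Corollary 3 therefore require no further assumption on the input.

Let $\mathcal C_d(\phi,M)$ be the class of inputs with $d$ columns and any number $n$ of rows for which $\chi^2\le\phi n$ and $\|X\beta^*\|_1\le Mn$. On this class, Corollary 3(b) gives $\|p(\hat\beta)-p^*\|_2\le\varepsilon\sqrt n$ with probability $2/3$ from
$$O\big((\phi+M)\,d/\varepsilon^2\big)$$
labels. Section 5 shows that this is optimal.

**Running Time.** The structural conditions do not require exact integration. Put $\bar w=14\Delta s^2/t^2$. If $|\tilde w_i-w_{t,i}|\le\bar w/(2n)$ for all $i$, then $\pi_{t,i}\propto\tilde w_i+\bar w/(2n)$ satisfies (6). It is therefore enough to know the scores and the entries of $X\bar\beta_t$ to additive accuracy $\lambda$. These are moments of an explicit log-concave density, which can be estimated by log-concave sampling [21] without reading any label. Our theorems concern the number of labels, and we do not claim the input-sparsity running time of leverage score sampling.

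## 5 Lower Bounds

In this section an algorithm may be randomized and may output any vector $\hat p\in\mathbb R^n$. It is *non-adaptive* if the distribution of the set of rows it queries depends on $X$ alone.

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $\phi,M\ge9$ and $0<\varepsilon\le c/\phi^2$. Suppose an algorithm reads at most $s$ labels and, on every input in $\mathcal C_d(\phi,M)$, achieves $\|\hat p-p^*\|_2\le\varepsilon\sqrt n$ with probability at least $2/3$. Then:*

*(a) $s\ge c(\phi+M)d/\varepsilon^2$.*

*(b) If the algorithm is non-adaptive and $d\ge1/\varepsilon$, then $s\ge c\,d/(\varepsilon^3\log(1/\varepsilon))$.*

Since $\|y-p^*\|_2\le\sqrt n$, both bounds apply to any algorithm that achieves (1). Fixing $\phi=9$ and letting $M\to\infty$ in (a) refutes the sample complexity stated in [1].

We describe hard inputs by *templates*. A template consists of finitely many row types $x_k$ that span $\mathbb R^d$, with masses $\omega_k>0$ whose total lies in $[1,11]$. For each $\xi\in\{0,1\}^b$ it specifies label probabilities $q_k^\xi\in[0,1]$ and a vector $\beta^\xi$ with
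$$\sum_k\omega_k\big(q_k^\xi-\sigma(x_k\beta^\xi)\big)x_k=0. \tag{16}$$
We call it *admissible* if, for every $\xi$, the mass-weighted average of $q_k^\xi e^{-x_k\beta^\xi}+(1-q_k^\xi)e^{x_k\beta^\xi}$ is less than $\phi$, and that of $|x_k\beta^\xi|$ is less than $M$.

**Lemma 10.** *Suppose an admissible template has the following two properties.*

*(i) There are disjoint sets of types $I_1,\dots,I_b$ outside which the label probabilities do not depend on $\xi$. For each type in $I_j$, the label probability is a function $q_{\xi_j}$ of $\xi_j$ alone, and $\mathrm{kl}(q_0\|q_1)\le\eta$.*

*(ii) There are $b$ distinct "probe" types of mass $1/b$ each. On the $j$-th of them, $\sigma(x_k\beta^\xi)$ depends on $\xi_j$ alone, and its two values differ by at least $\gamma>0$.*

*Let $X$ contain $\lfloor N\omega_k\rfloor$ copies of each $x_k$, where $N$ is sufficiently large in terms of the template. Draw $\xi$ uniformly and then draw the labels independently. If an algorithm queries at most $b/(100\eta)$ rows of types in $\bigcup_jI_j$ in expectation, then there is a $y$ with $(X,y)\in\mathcal C_d(\phi,M)$ on which its error exceeds $\gamma\sqrt n/34$ with probability greater than $1/3$.*

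*Proof.* The Jacobian of (16) in $\beta$ is nonsingular. By the law of large numbers and the implicit function theorem, the MLE exists with probability tending to one and converges in probability to $\beta^\xi$ as $N\to\infty$. So for large $N$ there is an event of probability at least $0.99$ on which $(X,y)\in\mathcal C_d(\phi,M)$ and the entries of $p^*$ on all probes are within $\gamma/6$ of their limits.

Let $N_j$ count the distinct queried rows of types in $I_j$. Condition on the other bits and apply the chain rule, then average using convexity. This bounds the relative entropy between the transcripts given $\xi_j=0$ and given $\xi_j=1$ by
$$\eta\,\mathbb E[N_j\mid\xi_j=0]\le2\eta\,\mathbb EN_j.$$
By Pinsker's inequality and Cauchy–Schwarz, the total variation distances average at most $0.1$ over $j$. Any estimate of $\xi$ therefore errs on at least $0.45b$ bits in expectation. It errs on at least $b/10$ bits with probability at least $0.35/0.9>0.38$.

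Estimate $\xi_j$ by rounding the average of $\hat p$ over probe $j$ to the nearer of its two limiting values. On the event above, each wrong bit contributes at least $\lfloor N/b\rfloor\gamma^2/9$ to $\|\hat p-p^*\|_2^2$. Hence, with probability more than $0.37$, the input is in the class and the squared error is at least $N\gamma^2/100\ge n\gamma^2/1100$. Averaging gives the required $y$. ∎

**Proof of Theorem 9.** Put $u=500\varepsilon$. Every template below has $\gamma\ge u/12$, so $\gamma/34\ge\varepsilon$. We use the bound $\mathrm{kl}(q_0\|q_1)\le(q_1-q_0)^2/(q_1(1-q_1))$.

*Part (a).* Let $b=d$. For each unit vector $e_j$, take a type $e_j$ of mass $\omega/d$, which forms $I_j$, and a probe $\nu e_j$ of mass $1/d$. Let $\beta^\xi_j=-A_{\xi_j}$. The parameters will satisfy $0<\omega\le1$, $A_0>A_1>0$ and $0<\nu A_0\le1$. Then
$$\gamma:=\sigma(-\nu A_1)-\sigma(-\nu A_0)\in\big[\tfrac16,\tfrac14\big]\cdot\nu(A_0-A_1).$$
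Give the type $e_j$ the label probability $q_{\xi_j}$ and the probes the label probability $q$. Equation (16) holds if
$$q=\sigma(-\nu A_0)-\frac\omega\nu\big(q_0-\sigma(-A_0)\big),\qquad q_1=q_0+\sigma(-A_1)-\sigma(-A_0)+\frac\nu\omega\gamma.$$
The two averages in the definition of admissibility are at most $e+1+\max_{k\in\{0,1\}}\omega q_ke^{A_k}$ and $1+\omega A_0$. We make two choices of parameters.

For the dependence on $\phi$, put $\rho=\phi/2$, so that $u\rho^2\le1$ when $c$ is small. Take
$$\omega=\rho^{-1},\quad\nu=\rho^{-2},\quad q_0=\frac1{4\rho},\quad A_0=3\log\rho,\quad A_1=A_0-u\rho^2.$$
Then $\gamma\in[u/6,u/4]$. The value $q=\sigma(-\nu A_0)-\frac14+\rho\,\sigma(-A_0)$ lies in $(0,1)$, because $\sigma(-1)>\frac14$ and $\rho\,\sigma(-A_0)\le\rho^{-2}$. Also $0<q_1-q_0\le3u/\rho$, so $q_1\le1/\rho$ and we may take $\eta=72u^2/\rho$. The two averages are at most $e+1+\rho<\phi$ and $3<M$. Lemma 10 gives $s=\Omega(\phi d/\varepsilon^2)$.

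For the dependence on $M$, take
$$A_1=\log(M/u^2),\quad A_0=2A_1+M,\quad\omega=\frac M{2A_0},\quad\nu=\frac u{A_0},\quad q_0=0.$$
Then $\gamma\in[u/12,u/4]$ and $0<q\le\frac12+u^3/(2M)<1$. Also $0<q_1\le3u^2/(2M)$, so we may take $\eta=3u^2/M$. The two averages are at most $6<\phi$ and $1+M/2<M$. Lemma 10 gives $s=\Omega(Md/\varepsilon^2)$. Together the two bounds prove (a).

*Part (b).* We hide the informative rows in one of many groups that look identical in $X$. Put $A=\log(1/u)\ge1$, $L=\lfloor1/(uA)\rfloor$ and $b=d-L\ge d/2$. Name the unit vectors $e_1,\dots,e_b,f_1,\dots,f_L$. For all $j\le b$ and $k\le L$, the types are

- probes $ue_j$, of mass $1/b$ each;
- group rows $f_k+e_j$ and $f_k-e_j$, of mass $u/b$ each;
- anchors $f_k/(2A)$, of mass $8uA$ each.

The total mass is at most $11$.

Fix a group $k^*$. Let $A_{k^*}=A$, and let $A_k=2A$ for $k\ne k^*$. Write $\varsigma_j=2\xi_j-1$ and $\beta^\xi=\sum_j\varsigma_je_j-\sum_kA_kf_k$. Probes have label probability $1/2$, and group rows with $k\ne k^*$ have label probability $0$. The two types $f_{k^*}\pm e_j$ form $I_j$ and have label probabilities $\frac12\pm\varsigma_jv$, where
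$$2v=\sigma(u)-\tfrac12+\sum_{k=1}^L\big[\sigma(1-A_k)-\sigma(-1-A_k)\big]\le\frac u4+eu+eLu^2\le6u.$$
This choice makes the $e_j$-coordinates of (16) vanish. Anchor $k$ has label probability
$$\sigma\Big(-\frac{A_k}{2A}\Big)-\frac14\Big[\mathbf 1_{k=k^*}-\sigma(1-A_k)-\sigma(-1-A_k)\Big].$$
The bracket has absolute value at most $1$, so this number lies in $(0,1)$. It does not depend on $\xi$, and it makes the $f_k$-coordinate of (16) vanish.

Group $k^*$ has mass $2u$ and Pearson terms at most $e/u$. Every other type has an expected Pearson term of at most $e$. So the first average is at most $3e<9$. The second is at most $1+2uL(2A+1)\le7$. The template is therefore admissible, with $\gamma\ge u/3$ and $\eta=O(u^2)$.

Take $N$ large enough for all $L$ choices of $k^*$. The matrix $X$ is then the same for all of them. A non-adaptive algorithm makes at most $s/L$ queries in expectation to some group, and we let $k^*$ be that group. Lemma 10 forces $s/L>b/(100\eta)$. Hence $s=\Omega(Ld/u^2)$, which proves (b). ∎

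## 6 Conclusion and Future Work

We have determined, up to a constant factor and for all small errors, how many labels are needed to approximate the estimated probabilities of logistic regression in terms of the Pearson statistic and the mean absolute logit. The rate $d/\varepsilon^2$ proposed in [1] is attainable when these two quantities are bounded. It then requires adaptive sampling, and it fails when they are unrestricted.

Three questions remain. Algorithm 1 reads one label per round, and we do not know how few rounds suffice. The optimal bound (3) takes $M$ as an input, whereas (2) does not, and it would be useful to obtain (3) without it. Finally, it is open whether the scores can be replaced by weighted leverage scores, which would avoid log-concave sampling and make the method much cheaper to run.
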